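\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nc}{\mathsf{nc}}
\newcommand{\sg}{\mathsf{sg}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{The order of the decoupling error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decoupling theorem bounds an average trace distance by an exponential of sandwiched R\'enyi conditional entropies of order $\alpha\in(1,2]$. We find the polynomial factor that accompanies this exponential. For $n$ copies of a finite-dimensional state and any completely positive map, the bound of Cheng, Dupuis and Gao can be multiplied by $Cn^{-\kappa}$, where $C$ depends only on the state and on $\alpha$. For $\alpha<2$, and states whose R\'enyi entropy depends on the order, $\kappa$ is $1/(2\alpha)$, $1/2$ or $1-1/(2\alpha)$. For $\alpha=2$ it is $0$ or $1/4$. For Haar-random unitaries and non-zero error, we prove lower bounds that match up to constant factors in the interior of the achievable region. They cover the partial trace whenever qubits are kept at a positive rate. They also cover memoryless maps, where a partial transpose must be taken into account and two explicit degenerate cases are excluded. As an application, we determine the order of the least infidelity of one-way state merging at rates strictly between the conditional entropy and the critical rate.
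\end{abstract}

\section{Introduction}

A coding theorem can be known to several degrees of accuracy. One first finds the rates at which the error vanishes, then the exponent with which it vanishes, and then its order, that is, its value up to constant factors. In classical information theory the last step goes back to Bahadur and Rao \cite{BR}. Refined polynomial factors were obtained for random channel codes by Altu\u{g} and Wagner \cite{AW} and for soft covering by Yassaee \cite{Yas}. They depend on whether the channel is singular.

Many quantum coding theorems rest on decoupling \cite{DBWR}. A random unitary and a map $\cT^{A^n\to E}$ act on $n$ copies of $\rho^{AR}$. The error $\Delta_n$ is the mean trace-norm distance between the output and its average, which is a product state. Sharma \cite[Theorem 1]{Sharma} proved, for a class of completely positive maps and $\alpha\in(1,2]$, that
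\begin{equation}\label{sharma}
\Delta_n\le 4\exp\Big\{\frac{\alpha-1}{2\alpha}\big[|R|\log(n+1)-nH_\alpha(A|R)_\rho+\Theta(\cT)\big]\Big\}.
\end{equation}
Here $\Theta(\cT)$ is minus the Petz conditional entropy of order two of the Choi state $\omega$ of $\cT$. Dupuis \cite{Dupuis} doubled the exponent and removed the growing polynomial. Cheng, Dupuis and Gao \cite{CDG} treated the state and the map alike and obtained
\begin{equation}\label{cdg}
\Delta_n\le 2\exp\Big\{-\frac{\alpha-1}{\alpha}\big[nH_\alpha(A|R)_\rho+H_\alpha(A'|E)_\omega+\log 3\big]\Big\}.
\end{equation}
Cheng, Gao, Li and Qiu \cite{CGLQ} recently showed that this exponent is exact for a Haar-random unitary followed by a partial trace. One-shot refinements in terms of measured entropies appear in Refs.~\cite{RT,SGG}, and for privacy amplification such a bound is tight up to a constant \cite{RC}. For $n$ copies they involve optimizations over $n$-copy operators, and we know of no evaluation of the decoupling error to within constant factors.

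What is the order of $\Delta_n$? We show that \eqref{cdg} can be multiplied by $Cn^{-\kappa}$ for every map (Theorem \ref{main}; for $\alpha<2$ we exclude flat states, whose R\'enyi entropy does not depend on $\alpha$). The power $\kappa$ is decided by two properties of a tilted version of the state. One is an analogue of classical singularity. The other is non-commutativity with the marginal. For Haar-random unitaries, inside the achievable region and unless the error is zero, the resulting order is exact in two settings:
\begin{itemize}
\item the partial trace, when qubits are kept at a positive rate (Theorem \ref{ptrace});
\item memoryless maps, after the bound is also applied to a partial transpose, and apart from two degenerate cases (Theorem \ref{memless}).
\end{itemize}
The same estimates give the order of the error of the best one-way state merging protocol below the critical rate (Theorem \ref{merge}). Its exponent is due to Berta, Cheng and Yao \cite{BCY}.

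We borrow several tools. The joint operator $\omega\otimes\rho$ and its two moment bounds come from Ref.~\cite{CDG}. The comparison of Gaussian with free sums follows Lust-Piquard and Pisier \cite{LPP} and Haagerup and Pisier \cite{HP}, and the truncation of free sums follows Dirksen and Ricard \cite{DR}. We also use the Nussbaum--Szko{\l}a distribution \cite{NS} and Esseen's Fourier method for concentration functions. The main work is to estimate, up to constants, the overlaps between narrow spectral windows of two non-commuting tensor powers, and to build a test operator from them.

We do not determine leading constants, and we do not claim the lower bounds for unitary $2$-designs other than the Haar measure.

Section \ref{prelim} fixes the notation. Section \ref{upper} proves the new decoupling theorem and Section \ref{lower} a converse. The next three sections treat the partial trace, memoryless maps and state merging. The lemmas are collected in the appendices.

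\section{Notation and Preliminaries}\label{prelim}

All systems are finite dimensional. Logarithms and $\exp$ are to base $2$. We write $\pi$ for a maximally mixed state, $\Phi$ for a maximally entangled state, $\|\cdot\|_q$ for Schatten norms, $F(\xi,\theta)=\|\sqrt\xi\sqrt\theta\|_1$ for the fidelity, and braces for spectral projectors. For $W$ on $XS$, $W^S=\tr_XW$ and $W^\Gamma$ is the transpose of $W$ on $X$. Identity factors are omitted. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$ or on summation indices. Lower bounds are asserted for all large $n$.

\subsection{Super-operators}

Let $\cT^{A\to E}$ have Choi operator $\omega^{A'E}=\cT(\Phi^{A'A})$, and let $d=|A|$. For matrices $V,V'$ on $A$,
\begin{equation}\label{choi}
\cT(V\rho^{AR}V'^\dagger)=d^2\bra{\Phi}V(\omega\otimes\rho)V'^\dagger\ket{\Phi}.
\end{equation}
For $W$ on $XS$ with $X=A'A$, and $U$ drawn from a unitary $2$-design on $A$, put
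\[
\cD_U(W)=d^2\bra{\Phi}UWU^\dagger\ket{\Phi}-W^S,\qquad \Delta(W)=\Exp_U\|\cD_U(W)\|_1 .
\]
The decoupling error $\Exp_U\|\cT(U\rho U^\dagger)-\omega^E\otimes\rho^R\|_1$ equals $\Delta(\omega\otimes\rho)$. Lemmas 5 and 7 of Ref.~\cite{CDG}, which use only second moments, state that for every $W$,
\begin{equation}\label{moments}
\Delta(W)\le2\|W\|_1,\qquad \Exp_U\|\cD_U(W)\|_2^2\le\tfrac43\|W\|_2^2 .
\end{equation}
Since $\cD_U$ commutes with multiplication by operators on $S$, H\"older's inequality gives
\begin{equation}\label{weighted}
\Delta(\theta^{1/2}W)\le2\sqrt{\tr\theta}\,\|W\|_2\qquad\text{for }\theta\ge0\text{ on }S.
\end{equation}
With independent standard complex Gaussian vectors $g,g'$ in $X$, we also define
\[
\cG(W)=\Exp\,\|\bra{g}W\ket{g'}\|_1 .
\]
Both $\Delta$ and $\cG$ are seminorms. They are invariant under $W\mapsto W^\dagger$ and do not increase when $W$ is multiplied by contractions on $S$. Complex conjugation of the random variables shows that $\cG$, and $\Delta$ for the Haar measure, are invariant under $\Gamma$.

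\subsection{Information-theoretic quantities}

Throughout, $s=(\alpha-1)/\alpha$. Let $Y$ be a state on $XS$ or the partial transpose of one. We restrict $S$ to the support of $Y^S$ and define
\[
N_\alpha(Y)=\min_\sigma\|\sigma^{-s/2}Y\sigma^{-s/2}\|_\alpha ,
\]
where $\sigma$ runs over invertible states on $S$. For a state, $N_\alpha(Y)=\exp\{-sH_\alpha(X|S)_Y\}$. Here $H_\alpha$ is the sandwiched conditional entropy, which is additive, is non-increasing in $\alpha$, and tends to $H(X|S)$ as $\alpha\to1$ \cite{Tom}. Taking $\sigma=Y^S$ instead of the minimizer gives $H^\downarrow_\alpha$.

For $\alpha>1$ fix a minimizer $\sigma$ and write
\begin{equation}\label{tilt}
Y=N_\alpha(Y)\,\sigma^{s/2}J\tau^{1-s}\sigma^{s/2}.
\end{equation}
Here $J$ is the sign of $\sigma^{-s/2}Y\sigma^{-s/2}$, and the \emph{tilted state} $\tau$ is the normalized $\alpha$-th power of its modulus. By Lemma \ref{ltilt}, $\tau^S=\sigma$. We put $h=\tr\tau(\log\sigma-\log\tau)$.

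\begin{definition}
At order $\alpha$, we call $Y$
\begin{itemize}
\item \emph{non-commuting} if $[\tau,\sigma]\ne0$;
\item \emph{singular} if the eigenprojectors of the distinct non-zero eigenvalues of $\tau$ have marginals on $S$ with mutually orthogonal supports;
\item \emph{flat} if $\tau=c\,\sigma\Pi$ for a number $c$ and a projector $\Pi$ that commutes with $\sigma$;
\item \emph{sign-compatible} if $[\tau,\sigma]\ne0$ or $[J,\sigma]=0$.
\end{itemize}
\end{definition}

Every state is sign-compatible. More generally, so is $Y$ whenever $\sigma^{-s/2}Y\sigma^{-s/2}$ has no pair of opposite non-zero eigenvalues, because $J$ is then a function of $\tau$. A flat state equals its tilted state, and all its entropies $H_\alpha$ equal $-\log c$.

For $\nc,\sg\in\{0,1\}$ define
\begin{equation}\label{kappa}
\kappa=\begin{cases}\dfrac1{2\alpha}+\dfrac{\alpha-1}{2\alpha}\,(\nc+\sg),&1<\alpha<2,\\[2mm] \nc/4,&\alpha=2.\end{cases}
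\end{equation}
The \emph{power of $Y$} is this number with $\nc=1$ exactly if $Y$ is non-commuting and $\sg=1$ exactly if $Y$ is singular.

When $\alpha=2$ and $Y$ is a state, $Y^\Gamma$ has the same minimizer and the same value of $N_2$. Its tilted state is $((\tau^{1/2})^\Gamma)^2$, and we denote the conditional entropy of that state by $h^\Gamma$.

\subsection{Spectral windows}\label{windows}

We study $Y_n=Y_0\otimes Y^{\otimes n}$, where $Y$ is fixed and $Y_0$ may depend on $n$. Define $\sigma_n,\tau_n,J_n$ as the corresponding tensor products. Put $N=N_\alpha(Y_0)N_\alpha(Y)^n$ and $h_n=\tr\tau_n(\log\sigma_n-\log\tau_n)$. The symbols $\tr_X$ and $\Gamma$ then refer to all the $X$ systems.

Let $\nc=1$ exactly if $Y$ is non-commuting, and $\sg=1$ exactly if both $Y$ and $Y_0$ are singular. Set
\[
\epsilon=n^{-\nc/2},\qquad\eta=n^{-(1-\sg)/2}.
\]
Then $n^{-\kappa}$ equals $n^{-1/2}(\epsilon/\eta)^s$ for $\alpha<2$, and $\epsilon^{1/2}$ for $\alpha=2$.

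Let $\mathsf a=-\log\sigma_n$, and let $\mathsf k=-\log\tau_n$ on the support of $\tau_n$. For integers $a,k$ define
\[
P_a=\{a\le\mathsf a<a+1\},\qquad Q_k=\{k\le\mathsf k<k+1\},\qquad\bar\sigma=\sum_a2^{-a}P_a .
\]
Then $\sigma_n\le\bar\sigma\le2\sigma_n$, and
\begin{equation}\label{round}
Y_n=N\,D\bar YD,\qquad \bar Y=\bar\sigma^{s/2}J_n\tau_n^{1-s}\bar\sigma^{s/2},\qquad 2^{-1/2}\le D=(\sigma_n\bar\sigma^{-1})^{s/2}\le1 .
\end{equation}
Finally, let
\[
p_j=\sum_k2^{-k}\tr P_{k-j}Q_k,\qquad M_{k,j}=2^{-j}P_{k-j}(\tr_XQ_k)P_{k-j}.
\]

\section{A decoupling theorem with a polynomial gain}\label{upper}

\begin{theorem}\label{main}
Let $\alpha\in(1,2]$ and let $\rho^{AR}$ be a state, not flat if $\alpha<2$. There is a constant $C=C(\rho,\alpha)$ with the following property. For every $n$, every unitary $2$-design on $A^n$ and every completely positive map $\cT^{A^n\to E}$ with $\tr\omega=1$,
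\begin{multline}\label{mainbound}
\Exp_U\big\|\cT(U\rho^{\otimes n}U^\dagger)-\omega^E\otimes(\rho^R)^{\otimes n}\big\|_1\\
\le C\,n^{-\kappa}\exp\Big\{-\frac{\alpha-1}{\alpha}\big[nH_\alpha(A|R)_\rho+H_\alpha(A'|E)_\omega\big]\Big\}.
\end{multline}
Here $\kappa$ is given by \eqref{kappa}, with $\nc=1$ exactly if $\rho$ is non-commuting, and $\sg=1$ exactly if both $\rho$ and $\omega$ are singular.

More generally, in the setting of Section \ref{windows}, $\Delta(Y_n)\le C(Y,\alpha)\,n^{-\kappa}N$ provided that $\alpha<2$ and $Y$ is not flat, or that $\alpha=2$ and $Y_0,Y$ are states.
\end{theorem}

\begin{proof}
The first claim is the case $Y_0=\omega$, $Y=\rho$ of the second. By \eqref{round} it suffices to show $\Delta(\bar Y)\lesssim n^{-\kappa}$.

Let $\alpha<2$. Put $R_k=2^{-sk}J_n\tau_n^{1-s}Q_k$, so that $R_k=Q_kR_kQ_k$ and $\|R_k\|_\infty\le2^{-k}$. Then
\begin{equation}\label{blocks}
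\bar Y=\sum_{j,j'}W_{jj'},\qquad W_{jj'}=2^{s(j+j')/2}\sum_kP_{k-j}R_kP_{k-j'} .
\end{equation}
By H\"older's inequality,
\[
\|P_{k-j}R_kP_{k-j'}\|_q\le2^{-k}\|P_{k-j}Q_k\|_{2q}\|P_{k-j'}Q_k\|_{2q}.
\]
We use this with $q=1,2$, apply the Cauchy--Schwarz inequality to the sum over $k$, and invoke Lemma \ref{llocal}(i). The result is
\begin{equation}\label{blockbounds}
\|W_{jj'}\|_1\lesssim2^{s(j+j')/2}n^{-1/2},\qquad
\|\bar\sigma^{-1/2}W_{jj'}\|_2^2\lesssim2^{s(j+j')-j}\,n^{-1/2}\epsilon .
\end{equation}

Next we find $\theta_j\ge0$ on $S$ such that
\[
W_{jj'}=\theta_j^{1/2}\bar\sigma^{-1/2}W_{jj'},\qquad\tr\theta_j\lesssim n^{-1/2}/\eta .
\]
If $\sg=0$, take $\theta_j=\bar\sigma$. If $\sg=1$, the support projectors $\Pi_k$ of the operators $\tr_XQ_k$ are mutually orthogonal. Since $\sigma_n=\sum_k\tr_X(\tau_nQ_k)$, they commute with $\sigma_n$ and satisfy $\sigma_n\Pi_k=\tr_X(\tau_nQ_k)$. Also $\Pi_kQ_k=Q_k$. Hence $\theta_j=\sum_k2^{j-k}P_{k-j}\Pi_k$ satisfies the identity, and
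\[
\tr\theta_j\le2\sum_k\tr\tau_nQ_kP_{k-j}\le2p_j\lesssim n^{-1/2}.
\]

Now \eqref{moments}, \eqref{weighted} and \eqref{blockbounds} give
\[
\Delta(W_{jj'})\lesssim n^{-1/2}\,2^{s(j+j')/2}\min\big\{1,(2^{-j}\epsilon/\eta)^{1/2}\big\}.
\]
As $W_{j'j}=W_{jj'}^\dagger$, we need only sum over $j'\le j$. Because $0<s<1/2$,
\[
\Delta(\bar Y)\lesssim n^{-1/2}\sum_j2^{sj}\min\big\{1,(2^{-j}\epsilon/\eta)^{1/2}\big\}\lesssim n^{-1/2}(\epsilon/\eta)^s .
\]

Let $\alpha=2$. Then $\bar Y=W_0+\sum_{l\ge1}(W_l+W_l^\dagger)$ with $W_l=\sum_a2^{-(2a+l)/4}P_a\tau_n^{1/2}P_{a+l}$. Lemma \ref{llocal}(ii) gives $\|\bar\sigma^{-1/2}W_l\|_2^2\lesssim2^{-l/2}\epsilon$. Applying \eqref{weighted} with $\theta=\bar\sigma$ and summing over $l$ yields $\Delta(\bar Y)\lesssim\epsilon^{1/2}$.
\end{proof}

\noindent{\bf Remark}: We have $-H_\alpha(A'|E)_\omega\le\Theta(\cT)$. So the right side of \eqref{mainbound} is at most
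\[
Cn^{-\kappa}\exp\{s[-nH_\alpha(A|R)_\rho+\Theta(\cT)]\}.
\]
By scaling, this form also holds when $\tr\omega\le1$, which includes all maps allowed in \eqref{sharma}.

\section{A matching converse}\label{lower}

We prove the converse for $\cG$. Lemma \ref{lhaar} will carry it over to Haar-random unitaries.

In this section $Y_0=\Phi\otimes\pi$, where $\Phi$ has Schmidt rank $d_1$ and $\pi$ acts on a further $X$ system of dimension $d_2$. The choice $d_1=d_2=1$ is allowed. This $Y_0$ is flat and singular, with $\sigma_0=\pi$ and $N_\alpha(Y_0)=(d_1/d_2)^s$. Moreover $h_n=nh-\log(d_1/d_2)$.

\begin{theorem}\label{converse}
Let $\log(d_1/d_2)=nr+O(\sqrt n)$. Suppose that $\alpha$ minimizes $2^{sr}N_\alpha(Y)$ over $[1,2]$ and that the minimum is less than $1$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\alpha<2$ and $Y$ is sign-compatible;
\item[(b)] $\alpha=2$, $Y$ is a state, and $\liminf_n\frac1n\log(d_1d_2)+h^\Gamma>0$.
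\end{enumerate}
Then $\cG(Y_n)\gtrsim n^{-\kappa}N$, where $\kappa$ is the power of $Y$.
\end{theorem}

By \eqref{round} it suffices to show $\cG(\bar Y)\gtrsim n^{-\kappa}$.

\begin{proof}[Proof in case (a)]
By Lemma \ref{ltilt}(c), $Y$ is not flat and $h=r$. Thus $h_n=O(\sqrt n)$. Let $j_0=\lfloor\log(\epsilon/\eta)\rfloor$, which is $O(\log n)$.

\emph{Step 1: a bilinear estimate.} For a sequence of operators $V=(V_k)$ and $q\ge2$, let
\[
[V]_q=\epsilon^{-1/2}\Big(\sqrt n\,\epsilon\sum_k2^{-k}\|V_k\|_q^q\Big)^{1/q}.
\]
This norm is log-convex in $1/q$. Lemma \ref{llocal}(i) says that $[(P_{k-j}Q_k)_k]_q\lesssim1$ uniformly in $j$. For sequences with $V_k=P_{k-j}V_k$ and $V'_k=P_{k-j'}V'_k$, define
\[
\beta(V,V')=\sum_k2^{-sk}\tr\big[J_n\tau_n^{1-s}V_kV_k'^\dagger\big].
\]
Decomposing $\tau_n$ into its windows gives
\[
|\beta(V,V')|\le\sum_{m\in\mathbb Z}2^{-(1-s)m}\sum_k2^{-k}\|Q_{k+m}V_k\|_2\|Q_{k+m}V'_k\|_2 .
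\]
If $1/q+1/q^*=1/2$, then $\|Q_{k+m}V_k\|_2\le\|Q_{k+m}P_{k-j}\|_{q^*}\|V_k\|_q$. By H\"older's inequality in $k$ and Lemma \ref{llocal}(i), the $m$-th term is therefore
\[
\lesssim2^{(s-2/q)m}\,n^{-1/2}\epsilon\,[V]_q[V']_q .
\]
Take $q=4$ for $m\ge0$ and $q=4/s$ for $m<0$. Both series converge, so
\begin{equation}\label{bilinear}
|\beta(V,V')|\lesssim n^{-1/2}\epsilon\,\big([V]_4[V']_4+[V]_{4/s}[V']_{4/s}\big).
\end{equation}

\emph{Step 2: the estimate is attained.} We claim that there are $j,j'=j_0+O(1)$ and sequences
\begin{equation}\label{form}
V_k=T_kP_{k-j}Q_kC_k,\qquad V'_k=T'_kP_{k-j'}Q_k
\end{equation}
with $|\beta(V,V')|\gtrsim n^{-1/2}\epsilon$. Here $T_k,T'_k$ are contractions on $S$ that commute with all $P_a$, and $C_k=Q_kC_kQ_k$ is a contraction.

If $\nc=0$, then $\tau_n$ and $J_n$ commute with $\sigma_n$. By Lemma \ref{llocal}(v), choose $j=j'$ with $p_j\gtrsim n^{-1/2}$. Taking $T_k=T_k'=1$ and $C_k=J_nQ_k$ gives $\beta\ge p_j/2$.

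If $\nc=1$, consider
\[
\varphi(u,u')=2^{i(u+u')h}\,\tr\big[J\tau^{1-s}\sigma^{-iu}J\tau^{s+i(u+u')}\sigma^{-iu'}\big].
\]
It equals $1$ at the origin, and its gradient vanishes there. By the Cauchy--Schwarz inequality, $|\varphi(u,u')|^2\le\psi(u)\psi(-u')$, where $\psi(u)=\tr[\tau^{1-s}\sigma^{-iu}\tau^s\sigma^{iu}]$. In an eigenbasis of $\tau$ with eigenvalues $\lambda_i$,
\[
\psi(u)=1-\frac{u^2}2\sum_{i,i'}(\lambda_i^s-\lambda_{i'}^s)(\lambda_i^{1-s}-\lambda_{i'}^{1-s})\,|(\ln\sigma)_{ii'}|^2+O(|u|^3).
\]
The sum is positive because $[\tau,\sigma]\ne0$. So near the origin, $|\varphi|\le e^{-c(u^2+u'^2)}$ for some $c>0$. It follows that $\varphi=1-\Sigma+O(|u|^3+|u'|^3)$ for a complex quadratic form $\Sigma$ with positive definite real part.

Let $f(x)=\int\hat f(u)2^{iux}du$, where $\hat f$ is smooth, real, even, equal to $1$ at $0$, and supported close enough to $0$ for this bound to apply. Put
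\[
I=\int_{\mathbb R}\tr\big[J_n\tau_n^{1-s}f(\mathsf a+j_0-x)\,J_n\tau_n^sf(\mathsf k-x)\,f(\mathsf a+j_0-x)\big]\,dx .
\]
By Fourier inversion,
\[
I=\frac{2\pi}{\ln2}\iint\hat f(u)\hat f(u')\hat f(u+u')\,2^{i(u+u')(j_0-h_n)}\varphi(u,u')^n\,du\,du' .
\]
Rescale $u,u'$ by $n^{-1/2}$ and use dominated convergence. Along any subsequence on which $(j_0-h_n)/\sqrt n$ converges, $nI$ tends to a non-zero multiple of a value of the Fourier transform of $e^{-\Sigma}$. That transform is a complex Gaussian and has no zeros. Hence $|I|\gtrsim1/n$.

Now write $x=\ell+\vartheta$ with $\ell\in\mathbb Z$ and $\vartheta\in[0,1)$. Split the three factors $f(\cdot)$ along the windows $P_{\ell-j_0+l}$, $Q_{\ell+l_0}$ and $P_{\ell-j_0+l'}$. On these windows they are bounded by $w_l$, $w_{l_0}$ and $w_{l'}$, where $w_l=\sup_{|y-l|\le1}|f(y)|$ is summable. Summing over $k=\ell+l_0$ gives
\[
I=\int_0^1\sum_{l,l_0,l'}w_lw_{l_0}w_{l'}\,\beta(V,V')\,d\vartheta ,
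\]
where each pair $V,V'$ has the form \eqref{form} with $j=j_0+l_0-l$ and $j'=j_0+l_0-l'$. By \eqref{bilinear}, every $|\beta(V,V')|$ is $\lesssim1/n$. So the indices outside a large fixed box contribute at most $|I|/2$. Some term inside the box then has $|\beta|\gtrsim1/n=n^{-1/2}\epsilon$, as claimed.

\emph{Step 3: truncation.} For a constant $K$, define the projectors
\[
\hat P_k=P_{k-j}-\{M_{k,j}>K\eta\},\qquad\hat Q_k=Q_k-\{Q_kP_{k-j}Q_k>K\epsilon\},
\]
and put $\hat V_k=T_k\hat P_k\hat Q_kC_k$. We have
\[
P_{k-j}Q_k-\hat P_k\hat Q_k=(P_{k-j}-\hat P_k)Q_k+\hat P_k(Q_k-\hat Q_k).
\]
Each term on the right has Schatten norms at most those of $P_{k-j}Q_k$. Hence $[V-\hat V]_q\lesssim1$ for every $q$, uniformly in $K$. Markov's inequality and Lemma \ref{llocal}(iii),(i) give
\begin{align*}
\sum_k2^{-k}\|(P_{k-j}-\hat P_k)Q_k\|_2^2&\le\frac1{K\eta}\sum_k2^{j-k}\|M_{k,j}\|_2^2\lesssim\frac{n^{-1/2}}K,\\
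\sum_k2^{-k}\|\hat P_k(Q_k-\hat Q_k)\|_2^2&\le\frac1{K\epsilon}\sum_k2^{-k}\|P_{k-j}Q_k\|_4^4\lesssim\frac{n^{-1/2}}K .
\end{align*}
Thus $[V-\hat V]_2\lesssim K^{-1/2}$. By log-convexity, $[V-\hat V]_4$ and $[V-\hat V]_{4/s}$ tend to zero as $K\to\infty$, uniformly in $n$. Define $\hat V'$ in the same way. By \eqref{bilinear}, we can fix $K$ so that $|\beta(\hat V,\hat V')|\gtrsim n^{-1/2}\epsilon$.

\emph{Step 4: the test.} Let $v=\epsilon^{-1/2}\sum_k\hat V_k$, define $v'$ likewise, and put $Z=vv'^\dagger$. The $\hat V_k$ have mutually orthogonal left supports and mutually orthogonal right supports. The truncation therefore gives
\[
\|v\|_\infty^2\le K,\qquad\tr_Xvv^\dagger\le K2^j\eta/\epsilon\lesssim1,
\]
and the same bounds hold for $v'$. So $Z$, $\tr_XZZ^\dagger$ and $\tr_XZ^\dagger Z$ have bounded operator norm.

So does $Z^\Gamma$. Write $v=\sum_x\ket x\otimes v_x$, and decompose $v'$ and unit vectors $\xi,\zeta$ in the same way. Then
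\[
|\bra\xi Z^\Gamma\ket\zeta|=\Big|\sum_{x,x'}\langle v_x^\dagger\xi_{x'},v_{x'}'^\dagger\zeta_x\rangle\Big|\le\|\tr_Xvv^\dagger\|_\infty^{1/2}\,\|\tr_Xv'v'^\dagger\|_\infty^{1/2}.
\]
Apply Lemma \ref{ltest} to $\bar Y$ and $Z^\dagger$, with $L$ the largest of the four norms. It gives
\[
\cG(\bar Y)\gtrsim|\tr\bar YZ|=\epsilon^{-1}2^{s(j+j')/2}|\beta(\hat V,\hat V')|\gtrsim n^{-1/2}(\epsilon/\eta)^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof in case (b)]
By Lemma \ref{ltilt}(c), $h\ge r$, and $Y$ is not flat if $h=r$. Let $\chi$ be smooth with $0\le\chi\le1$, equal to $1$ on $[x_0-1,x_0+1]$ and zero outside $[x_0-2,x_0+2]$. Take $x_0=0$ if $h>r$. If $h=r$, take $x_0$ so large that $h_n+(x_0-2)\sqrt n\ge\sqrt n$. In both cases this inequality holds for large $n$. For a constant $K\ge1$, define
\[
W_a=P_a\tau_n^{1/2}P_a,\qquad Z_a=P_a\tau_n^{1/2}\chi\Big(\frac{\mathsf k-a-h_n}{\sqrt n}\Big)P_a,\qquad L_a=K\epsilon^{1/2}2^{-a/2}.
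\]
Pinching on $S$ gives $\cG(\bar Y)\ge\sum_a2^{-a/2}\cG(W_a)$. Apply Lemma \ref{ltest} to each triple $(W_a,Z_a,L_a)$ and sum over $a$. Since $\sum_a\|W_a\|_2^2\lesssim\epsilon$ by Lemma \ref{llocal}(ii), we get
\begin{equation}\label{summed}
\sum_a\tr W_aZ_a\lesssim K\epsilon^{1/2}\cG(\bar Y)+(\epsilon\,\mathcal E)^{1/2},
\end{equation}
with a constant independent of $K$, where
\[
\mathcal E=\sum_a\Big[\dd_{L_a}(Z_a)^2+\dd_{L_a}\big((\tr_XZ_a^2)^{1/2}\big)^2+\dd_{L_a}(Z_a^\Gamma)^2\Big].
\]

We first bound the left side of \eqref{summed} from below. Let $\mathcal I$ be the set of integers $j$ with $[j,j+1]\subset h_n+\sqrt n\,[x_0-1,x_0+1]$. Then $|\mathcal I|\le2\sqrt n$, and $\sum_{j\in\mathcal I}p_j\gtrsim1$ by Lemma \ref{llocal}(v). Both $W_a$ and $Z_a$ dominate $\sum_{j\in\mathcal I}2^{-(a+j+1)/2}P_aQ_{a+j}P_a$. Dropping non-negative cross terms,
\[
\sum_a\tr W_aZ_a\ge\frac12\sum_{j\in\mathcal I}\sum_k2^{-k}\|P_{k-j}Q_k\|_4^4 .
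\]
The inner sum equals $p_j$ if $\nc=0$. It is always at least $p_j^2/2$, by the Cauchy--Schwarz inequality and $\sum_k2^{-k}\tr Q_k\le2$. In both cases $\sum_a\tr W_aZ_a\gtrsim\epsilon$.

We now bound the three parts of $\mathcal E$. The first vanishes for large $n$, because $\|Z_a\|_\infty\le2^{-(a+\sqrt n)/2}$. For the other two we use the inequality $\dd_L(V)^2\le L^{2-q}\|V\|_q^q$ for $q\ge2$, and the representation
\begin{equation}\label{fourierZ}
Z_a=\int\hat\chi(u)\,z_{a,u}\,P_a\tau_n^{1/2-iu/\sqrt n}P_a\,du,\qquad|z_{a,u}|=1,
\end{equation}
in which $\hat\chi$ decays rapidly.

The expression $(\sum_a2^a\|\tr_XZ_aZ_a^\dagger\|_2^2)^{1/4}$ is a weighted Schatten $4$-norm of the family $(Z_a)$. By \eqref{fourierZ}, the triangle inequality and Lemma \ref{llocal}(iv), it is $\lesssim\epsilon^{1/2}$. With $q=4$, the second part of $\mathcal E$ is therefore $\lesssim\epsilon/K^2$.

For the third part, let $q>2$ and $\gamma=\frac14-\frac1{2q}$. Pinching, and a direct computation for $Y_0$, give for real $w$
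\begin{equation}\label{ptq}
\sum_a2^{a(q/2-1)}\big\|P_a(\tau_n^{1/2-iw})^\Gamma P_a\big\|_q^q\le(d_1d_2)^{1-q/2}\,\big\|\sigma^{-\gamma}(\tau^{1/2-iw})^\Gamma\sigma^{-\gamma}\big\|_q^{qn}.
\end{equation}
By Lemma \ref{ltilt}(b) applied to $Y^\Gamma$, the logarithm of $\|\sigma^{-\gamma}(\tau^{1/2})^\Gamma\sigma^{-\gamma}\|_q^q$ is $-(q/2-1)h^\Gamma+o(q-2)$. By hypothesis (b) and continuity in $w$, we can fix $q>2$ and $\delta>0$ so that \eqref{ptq} is exponentially small for $|w|\le\delta$.

Split \eqref{fourierZ} as $Z_a'+Z_a''$ according to whether $|u|\le\delta\sqrt n$ or not. By the triangle inequality, $\sum_a\dd_{L_a}(Z_a'^\Gamma)^2$ is exponentially small, and
\[
\sum_a\|Z''_a\|_2^2\le\Big(\int_{|u|>\delta\sqrt n}|\hat\chi(u)|\,du\Big)^2=O(1/n).
\]
As $\dd_L$ is $1$-Lipschitz for the $2$-norm, the third part of $\mathcal E$ is $o(\epsilon)$.

Thus $\mathcal E\lesssim\epsilon\,(K^{-2}+o(1))$. For a large fixed $K$, \eqref{summed} yields $\cG(\bar Y)\gtrsim\epsilon^{1/2}$.
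\end{proof}

\section{Decoupling by a partial trace}

\begin{definition}
A partial-trace decoupling scheme of \emph{rate} $r$ applies a Haar-random unitary to $A^n=A_1A_2$ and discards $A_2$, where $\log(|A_1|/|A_2|)=nr+O(\sqrt n)$. Its error is
\[
\Delta_n=\Exp_U\big\|\tr_{A_2}(U\rho^{\otimes n}U^\dagger)-\pi^{A_1}\otimes(\rho^R)^{\otimes n}\big\|_1 .
\]
\end{definition}

The error is zero if $\rho=\pi^A\otimes\rho^R$. Otherwise, for a fixed splitting of each copy of $A$, Cheng, Gao, Li and Qiu \cite{CGLQ} showed that its exponent is $\max_{1\le\alpha\le2}s[H_\alpha(A|R)_\rho-r]$. We obtain its order.

\begin{theorem}\label{ptrace}
Let $\rho\ne\pi^A\otimes\rho^R$ and $-\log|A|<r<H(A|R)_\rho$. Let $\alpha$ maximize $s[H_\alpha(A|R)_\rho-r]$ over $[1,2]$, and let $\kappa$ be the power of $\rho$ at this order. Then
\[
\Delta_n\asymp n^{-\kappa}\exp\Big\{-\frac{\alpha-1}\alpha\Big[nH_\alpha(A|R)_\rho-\log\frac{|A_1|}{|A_2|}\Big]\Big\}.
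\]
\end{theorem}

\begin{proof}
The Choi state is the operator $Y_0$ of Section \ref{lower} with $d_i=|A_i|$. Take $Y=\rho$. The maximum is positive. So Lemma \ref{ltilt}(c) shows that $\rho$ is not flat if $\alpha<2$, and the upper bound follows from Theorem \ref{main}.

To use Theorem \ref{converse} when $\alpha=2$, we need $h^\Gamma>-\log|A|$. Suppose that equality holds. Then in a purification of $((\tau^{1/2})^\Gamma)^2$, the system $A$ is maximally mixed and independent of the purifying system. By Uhlmann's theorem this state is $\Phi\otimes\xi$, up to an isometry on $R$. Its Hermitian square root $(\tau^{1/2})^\Gamma$ has the same support, so it equals $\Phi\otimes\xi'$ with $\xi'\ne0$. But then $\tau^{1/2}=\Phi^\Gamma\otimes\xi'$ has a negative eigenvalue, which is impossible. Hence $\cG(Y_n)\gtrsim n^{-\kappa}N$ in all cases.

By Lemma \ref{lhaar}, it remains to show that $\cG$ is exponentially smaller than $N$ on the three operators obtained from $Y_n$ by depolarizing $A^n$, $A'^n$, or both. We use \eqref{ginterp}. Depolarizing $A$ strictly lowers $N_\alpha(\rho)$, by Lemma \ref{ltilt}(d). Depolarizing $A'^n$ multiplies $N_\alpha(Y_0)$ by $|A_1|^{-2s}$, which is exponentially small because $r>-\log|A|$.
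\end{proof}

\noindent{\bf Remark}: For $\alpha<2$, the three values of $\kappa$ occur in simple examples. A full-rank state other than $\pi^A\otimes\rho^R$ is never singular. It has $\kappa=1/(2\alpha)$ if it commutes with the minimizer $\sigma$, and $\kappa=1/2$ otherwise. A pure state with unequal non-zero Schmidt coefficients is singular and non-commuting, so it has $\kappa=1-1/(2\alpha)$.

\section{Decoupling by a memoryless map}

\begin{definition}
Let $\cT^{A\to E}$ be completely positive with $\tr\omega=1$. The error of memoryless decoupling is
\[
\Delta_n=\Exp_U\big\|\cT^{\otimes n}(U\rho^{\otimes n}U^\dagger)-(\omega^E\otimes\rho^R)^{\otimes n}\big\|_1,
\]
where $U$ is Haar-random on $A^n$.
\end{definition}

The error is zero if $\rho=\pi^A\otimes\rho^R$ or $\omega=\pi^{A'}\otimes\omega^E$. It decays exponentially if $H(A|R)_\rho+H(A'|E)_\omega>0$, and it does not vanish if this sum is negative \cite{CDG}. Below, $X=A'A$ and $S=ER$.

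\begin{theorem}\label{memless}
Let $\rho\ne\pi^A\otimes\rho^R$, $\omega\ne\pi^{A'}\otimes\omega^E$ and $H(A|R)_\rho+H(A'|E)_\omega>0$. Choose
\[
Y\in\{\omega\otimes\rho,\ (\omega\otimes\rho)^\Gamma\}\quad\text{and}\quad\alpha\in[1,2]
\]
to minimize $N_\alpha(Y)$, taking $Y=\omega\otimes\rho$ if $\alpha=2$. If $\alpha<2$, assume that $Y$ is sign-compatible; this is automatic for $Y=\omega\otimes\rho$. If $\alpha=2$, assume that $h^\Gamma\ne0$. Then, with $\kappa$ the power of $Y$,
\[
\Delta_n\asymp n^{-\kappa}N_\alpha(Y)^n .
\]
\end{theorem}

\begin{proof}
The entropy condition makes the minimum less than $1$. By invariance under $\Gamma$, $\Delta_n=\Delta(Y^{\otimes n})$. If $\alpha<2$, then $Y$ is not flat by Lemma \ref{ltilt}(c). So Theorem \ref{main} with $Y_0=1$ gives the upper bound.

If $\alpha=2$, this order is also optimal for $Y^\Gamma$. Lemma \ref{ltilt}(c) then gives $h^\Gamma\ge0$, and hence $h^\Gamma>0$. So in both cases Theorem \ref{converse} applies with $d_1=d_2=1$ and $r=0$.

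The three correction terms in Lemma \ref{lhaar} have the form $Y'^{\otimes n}$. Here $Y'\ne Y$ arises from $Y$ by depolarizing $A$, $A'$, or both, and these operations commute with $\Gamma$. By \eqref{ginterp} and Lemma \ref{ltilt}(d), $\cG(Y'^{\otimes n})\le N_\alpha(Y')^n$ is exponentially smaller than $N_\alpha(Y)^n$.
\end{proof}

\noindent{\bf Remark}: The partial transpose cannot be omitted. Let $\rho$ and $\omega$ both be the normalized projector $P$ onto the symmetric subspace of $(\mathbb C^d)^{\otimes3}$. Here $A$, respectively $A'$, is the first factor, and the other two factors are restricted to their symmetric subspace. Then $\omega\otimes\rho$ is flat, and $\alpha=2$ is the best order in \eqref{cdg}.

With $m=(d+2)/3$, the operator $P^\Gamma$ has the eigenvalue $m$ with multiplicity $d$, and the eigenvalue $1/3$ otherwise. So
\[
h^\Gamma=2\big[(1-2w)\log m+2(1-w)\log3\big],\qquad w=\frac{2(d+2)}{3(d+1)}.
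\]
This is negative for large $d$. The optimal choice is then $Y=(\omega\otimes\rho)^\Gamma$ with $\alpha<2$. This $Y$ is positive, so Theorem \ref{memless} applies.

\section{Quantum state merging}

\begin{definition}
Alice and Bob hold the systems $A^n$ and $B^n$ of $n$ copies of a pure state $\Psi^{ABR}$, and they share $\Phi^{A_0B_0}$. By local operations and classical communication from Alice to Bob, they try to produce $\Phi^{A_1B_1}\otimes\Psi^{\otimes n}$ with both $A^n$ and $B^n$ on Bob's side. Let $e_n(\cR)$ be the infimum of $1-F^2$ between output and target over all such protocols with $\log(|A_0|/|A_1|)\le n\cR$.
\end{definition}

The error vanishes for $\cR>H(A|B)_\Psi$ \cite{HOW}, and its exponent is known up to a critical rate \cite{BCY}. Below that rate we can give its order.

\begin{theorem}\label{merge}
Let $\rho=\Psi^{AR}$ and $\cR>H(A|B)_\Psi$. Suppose that
\[
E(\cR)=\max_{1\le\alpha\le2}(\alpha-1)\big[\cR+H_\alpha^\downarrow(A|R)_\rho\big]
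\]
is attained at some $\alpha<2$. Then
\[
e_n(\cR)\asymp\begin{cases}n^{-1/2}\,2^{-nE(\cR)}&\text{if }[\rho^{AR},\rho^R]=0,\\ n^{-\alpha/2}\,2^{-nE(\cR)}&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{proof}
We use \eqref{tilt} and Section \ref{windows} with $Y=\rho$, but with $\sigma=\rho^R$ in place of the minimizer and $\nu=\exp\{-sH_\alpha^\downarrow(A|R)_\rho\}$ in place of $N_\alpha(Y)$. The bounds \eqref{blockbounds} and Lemma \ref{llocal}(i),(v) do not require $\tau^S=\sigma$.

The function being maximized is $(s\cR-\log\nu)/(1-s)$, and its maximum is positive. By Lemma \ref{ltilt}(b), stationarity means
\begin{equation}\label{stat}
h=\alpha(\log\nu-\cR).
\end{equation}
If $\rho$ were flat, then $\log\nu=-sh$, so that $h=-\cR$ and $E(\cR)=0$. Hence $\rho$ is not flat. The claim is that $e_n\asymp n^{-1/2}\epsilon^{\alpha-1}2^{-nE(\cR)}$.

\emph{Achievability.} We use the protocol of Ref.~\cite{HOW}. If $\cR\ge0$, take $|A_0|=\lfloor2^{n\cR}\rfloor$ and $|A_1|=1$. Otherwise take $|A_0|=1$, and let $|A_1|$ be the least power of $|A|$ that is at least $2^{-n\cR}$. Alice applies a Haar-random unitary to $A^nA_0=A_1A_2$, measures $A_2$, and sends the outcome.

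Let $\xi$ be the resulting state of $A_1$, the outcome and $R^n$. By Uhlmann's theorem for each outcome and the Cauchy--Schwarz inequality, Bob can reach fidelity at least $F(\xi,\pi\otimes\sigma^{\otimes n})$.

Take $Y_0=\omega\otimes\pi^{A_0}$, where $\omega$ is the Choi state of the measurement of $A_2$, and take $\sigma_0=\pi$. Then $\xi=\sigma_n+\cD_U(Y_n)$ and $N=(|A_1|/|A_0|)^s\nu^n$. Split \eqref{blocks} according to whether $\max(j,j')\le j_0$. By \eqref{blockbounds}, this gives $Y_n=Y'+Y''+Y''^\dagger$ with
\[
\|Y'\|_1\lesssim Nn^{-1/2}2^{sj_0},\qquad\|\sigma_n^{-1/2}Y''\|_2^2\lesssim N^2n^{-1/2}\epsilon\,2^{(2s-1)j_0}.
\]
Here $Y''$ collects the terms with $j>j_0$ and $j'<j$, and half of each term with $j=j'>j_0$.

Let $G=\sigma_n^{-1/2}\cD_U(Y'')$ and $\xi'=(\sigma_n^{1/2}+G)^\dagger(\sigma_n^{1/2}+G)$. Then $\xi-\xi'=\cD_U(Y')-G^\dagger G$. The Bures metric $b$, defined by $b(\xi,\theta)^2=\tr\xi+\tr\theta-2F(\xi,\theta)$, satisfies $b(\xi',\sigma_n)\le\|G\|_2$ and $b(\xi,\xi')^2\le\|\xi-\xi'\|_1$. Therefore
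\[
1-F(\xi,\sigma_n)^2\le b(\xi,\sigma_n)^2\le2\|\cD_U(Y')\|_1+4\|G\|_2^2 .
\]
Average with \eqref{moments} and choose $j_0=\lfloor\alpha\log(\epsilon N)\rfloor$. Some $U$ then has error $\lesssim n^{-1/2}\epsilon^{\alpha-1}N^\alpha$, and $N^\alpha\asymp2^{-nE(\cR)}$.

\emph{Converse.} Now take $Y_0=1$, so that $N=\nu^n$. The first step is a form of the converse of Ref.~\cite{ABJT}. Consider a protocol with input vector $\psi$, target vector $\psi_*$ and fidelity $F>0$. We may assume that Alice announces the index $x$ of her Kraus operator $\mathsf M_x$.

For each $x$, combine Bob's Kraus operators with a unit vector of coefficients proportional to the conjugates of their amplitudes. This gives contractions $\mathsf N_x$ for which $f_x=\bra{\psi_*}\mathsf M_x\otimes\mathsf N_x\ket\psi\ge0$ and $\sum_xf_x^2=F^2$. Put
\[
\tilde\psi=F^{-1}\sum_xf_x(\mathsf M_x\otimes\mathsf N_x)^\dagger\psi_* .
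\]
Then $\langle\tilde\psi|\psi\rangle=F$, and
\[
\ket{\tilde\psi}\bra{\tilde\psi}\le\sum_x(\mathsf M_x\otimes\mathsf N_x)^\dagger\ket{\psi_*}\bra{\psi_*}(\mathsf M_x\otimes\mathsf N_x)\le1 .
\]
Tracing out Bob's systems and $A_0$ shows that the marginal $\tilde\rho$ of $\tilde\psi$ on $A^nR^n$ obeys $\tilde\rho\le2^{n\cR}\sigma_n$. Also $\|\psi-\tilde\psi\|^2\le2(1-F^2)$.

Let $j$ lie a bounded distance below $\alpha\log(\epsilon N2^{-n\cR})$, with $p_j\gtrsim n^{-1/2}$. This is possible by \eqref{stat} and Lemma \ref{llocal}(v). Put $\delta=1$ if $\nc=0$ and $\delta=p_j/4$ otherwise, so that $\delta\gtrsim\epsilon$. Let
\[
Z_k=\{P_{k-j}Q_kP_{k-j}\ge\delta\},\qquad Z=D^{-1}\Big(\sum_kZ_k\Big)D^{-1},\qquad 0\le Z\le2 .
\]
If $\nc=0$, no non-zero eigenvalue is discarded. If $\nc=1$, the discarded eigenvalues contribute at most $\delta\sum_k2^{-k}\tr Q_k\le p_j/2$ to $p_j$. So $\sum_k2^{-k}\tr Z_kQ_k\ge p_j/2$. Using also $Z_k\le\delta^{-1}P_{k-j}Q_kP_{k-j}$, we find
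\[
\tr\rho^{\otimes n}Z\ge\tfrac14N2^{sj}p_j,\qquad\tr\tilde\rho Z\le2^{n\cR}2^jp_j/\delta .
\]
If the bounded distance is chosen large enough, the second quantity is at most a quarter of the first. By the triangle inequality,
\[
\sqrt{\tr\rho^{\otimes n}Z}-\sqrt{\tr\tilde\rho Z}\le\sqrt2\,\|\psi-\tilde\psi\| .
\]
Hence $1-F^2\gtrsim N2^{sj}n^{-1/2}\asymp n^{-1/2}\epsilon^{\alpha-1}2^{-nE(\cR)}$.
\end{proof}

\section{Conclusions}

We have strengthened the R\'enyi decoupling theorem by a factor $n^{-\kappa}$ and shown that, under the hypotheses of Theorems \ref{ptrace} and \ref{memless}, only the constant can be improved further. Two degenerate cases remain open for memoryless maps: an optimal order $\alpha=2$ with $h^\Gamma=0$, and an optimal partial transpose that is not sign-compatible. We also leave open the leading constants, and the order of the merging error from the critical rate upwards.

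\appendix

\section{Estimates for tilted states}

The identity $\tau^S=\sigma$ below is known for states \cite{HT}.

\begin{lemma}\label{ltilt}
Let $Y$ be a state or the partial transpose of a state, and let $\alpha>1$.
\begin{enumerate}
\item[(a)] The minimum defining $N_\alpha(Y)$ is attained, and every minimizer satisfies $\tau^S=\sigma$.
\item[(b)] For any fixed invertible state $\sigma$, the derivative of $\log\|\sigma^{-s/2}Y\sigma^{-s/2}\|_{1/(1-s)}$ with respect to $s$ is $-h$.
\item[(c)] If the infimum of $2^{sr}N_\alpha(Y)$ over $\alpha\in[1,2]$ is less than $1$, it is attained at some $\alpha>1$. At such an order, $h=r$ if $\alpha<2$, and $h\ge r$ if $\alpha=2$. If $h=r$ and $Y$ is sign-compatible, then $Y$ is not flat.
\item[(d)] If $Y'\ne Y$ is an average of conjugates of $Y$ by unitaries on $X$, then $N_\alpha(Y')<N_\alpha(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking a partial trace gives
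\[
\|\sigma^{-s/2}Y\sigma^{-s/2}\|_\alpha\ge|X|^{-s}\|\sigma^{-s/2}Y^S\sigma^{-s/2}\|_\alpha\ge|X|^{-s}.
\]
The middle term diverges as $\sigma$ approaches a non-invertible state, uniformly for $s$ bounded away from $0$. This proves the existence claims in (a) and (c).

By polar decomposition, $N_\alpha(Y)$ is the minimum of $\|gYg^\dagger\|_\alpha\|g^{-1}\|_{2/s}^2$ over invertible $g$ on $S$. Put $g=e^{xH}\sigma^{-s/2}$ with $H$ Hermitian. The logarithmic derivative at $x=0$ is $2\tr\tau H-2\tr\sigma H$, and it must vanish. This proves (a).

In (b), varying the Schatten index contributes $\tr\tau\log\tau$, and varying the powers of $\sigma$ contributes $-\tr\tau\log\sigma$.

In (c), the optimal $s$ is still optimal when $\sigma$ is frozen. So (b) gives the conditions on $h$. If $Y$ is flat and sign-compatible, then $h=-\log c$ and $Y=N_\alpha(Y)c^{-s}J\tau$. With $h=r$ this gives $2^{sr}N_\alpha(Y)=\|Y\|_1\ge1$, a contradiction.

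Part (d) follows from strict convexity of the Schatten $\alpha$-norm, with $\sigma$ fixed.
\end{proof}

\begin{lemma}\label{lfourier}
Let $\Lambda$ be completely positive, $\mathsf h$ Hermitian and $q\ge1$. Suppose that $\|\Lambda(2^{iu\mathsf h})\|_q\le e^{-cnu^2}$ for $|u|\le u_0$. Then, for mutually orthogonal projectors $\Pi_i$ and any real numbers $x_i$,
\[
\Big\|\sum_i\Pi_i\,\Lambda(\{x_i\le\mathsf h<x_i+1\})\,\Pi_i\Big\|_q\le C(c,u_0)\,n^{-1/2}.
\]
\end{lemma}

\begin{proof}
A rescaled Fej\'er kernel is a function $f(x)=\int_{-u_0}^{u_0}\hat f(u)2^{iux}du$ with $\hat f$ bounded, $f\ge0$, and $f\ge1$ on $[0,1]$. The operator in the statement is positive and is dominated by
\[
\int_{-u_0}^{u_0}\hat f(u)\sum_i2^{-iux_i}\,\Pi_i\Lambda(2^{iu\mathsf h})\Pi_i\,du .
\]
Pinching and block-wise phases do not increase the norm. So the norm is at most $\int|\hat f(u)|e^{-cnu^2}du$.
\end{proof}

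\begin{lemma}\label{llocal}
In the setting of Section \ref{windows}, the following hold uniformly in the integers $j,l$, in real $w$, and in $Y_0$.
\begin{enumerate}
\item[(i)] If $Y$ is not flat and $2\le q<\infty$, then $\sum_k2^{-k}\|P_{k-j}Q_k\|_q^q\lesssim n^{-1/2}\epsilon^{q/2-1}$.
\item[(ii)] $\sum_a\|P_a\tau_n^{1/2}P_{a+l}\|_2^2\lesssim\epsilon$.
\item[(iii)] If $Y$ is not flat and $Y_0$ is singular, then $\sum_k2^{j-k}\|M_{k,j}\|_2^2\lesssim n^{-1/2}\eta$.
\item[(iv)] With $y=\tau_n^{1/2+iw}$, $\sum_a2^a\|P_a\tr_X(yP_ay^\dagger)P_a\|_2^2\lesssim\epsilon^2$.
\item[(v)] Let $Y_0$ be flat. If $Y$ is not flat, every interval of a large enough fixed length within $O(\sqrt n)$ of $h_n$ contains a $j$ with $p_j\gtrsim n^{-1/2}$. For fixed $x_0$, the sum of $p_j$ over $|j-h_n-x_0\sqrt n|\le\sqrt n/2$ is $\gtrsim1$; if $x_0=0$, this also holds for flat $Y$.
\end{enumerate}
Parts (i), (ii) and (v) do not require $\tau_n^S=\sigma_n$.
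\end{lemma}

\begin{proof}
Let $P^\mu$ and $Q^\lambda$ be the eigenprojectors of $\sigma$ and $\tau$. Let the random variable $\Xi$ take the value $\log(\mu/\lambda)$ with probability $\lambda\tr P^\mu Q^\lambda$ \cite{NS}. Its mean is $h$. If it is constant, then $\sigma Q^\lambda=\lambda Q^\lambda/c$ for a fixed $c$ and all $\lambda>0$, so $Y$ is flat.

The analogous variable $\Xi_n$ for $(\tau_n,\sigma_n)$ is a sum of $n$ independent copies of $\Xi$ and an independent term from $Y_0$. That term is constant if $Y_0$ is flat. The window indices satisfy $|k-a-\Xi_n|<1$, and $p_j$ lies between $\Pr\{k-a=j\}$ and twice this probability. The Berry--Esseen theorem gives (v), and also (i) for $q=2$. If $\nc=0$, (i) follows for all $q$ because $\|P_aQ_k\|_\infty\le1$.

Next give $\log(\mu/\mu')$ the probability $\|P^\mu\tau^{1/2}P^{\mu'}\|_2^2$. This variable is symmetric, and it is not constant if $\nc=1$. The Berry--Esseen theorem gives (ii) for $\nc=1$, and for $\nc=0$ the sum is at most $1$. If $\nc=1$, its characteristic function satisfies
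\begin{equation}\label{charf}
\|\tau^{1/4}\sigma^{iu}\tau^{1/4}\|_2^2\le e^{-cu^2}\qquad\text{for small }u.
\end{equation}
In each use of Lemma \ref{lfourier} below, the relevant norm factorizes over the copies, and the factor from $Y_0$ is at most $1$.

To finish (i), let $\nc=1$ and $q\ge4$. The Araki--Lieb--Thirring inequality gives
\[
\|\tau^{1/q}\sigma^{iu}\tau^{1/q}\|_{q/2}^{q/2}\le\|\tau^{1/4}\sigma^{iu}\tau^{1/4}\|_2^2 .
\]
Apply Lemma \ref{lfourier} in the $q/2$-norm to $\Lambda(V)=\tau_n^{1/q}V\tau_n^{1/q}$, $\mathsf h=\mathsf a$ and the projectors $Q_k$. It yields $\sum_k2^{-k}\|Q_kP_{k-j}Q_k\|_{q/2}^{q/2}\lesssim n^{-q/4}$, which is (i). H\"older's inequality covers $2<q<4$.

For (iii), note that $\tr_XQ_k\le2^{k+1}\sigma_n$, so $M_{k,j}\le2$. The sum is thus at most $2p_j$, which settles the case of singular $Y$. Otherwise consider the positive operators
\[
\Lambda_\lambda=\lambda\,\sigma^{-1/4}(\tr_XQ^\lambda)\sigma^{-1/4},\qquad\sum_\lambda\Lambda_\lambda=\sigma^{1/2}.
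\]
If they were mutually orthogonal, they would commute with $\sigma$, and $Y$ would be singular. So the probabilities $\tr\Lambda_\lambda\Lambda_{\lambda'}$ make $\log(\lambda/\lambda')$ a symmetric variable that is not constant. Its characteristic function is $\|\sum_\lambda\lambda^{iu}\Lambda_\lambda\|_2^2$, which is therefore at most $e^{-cu^2}$ for small $u$. Apply Lemma \ref{lfourier} in the $2$-norm to
\[
\Lambda(V)=\sigma_n^{-1/4}\tr_X(\tau_n^{1/2}V\tau_n^{1/2})\sigma_n^{-1/4},
\]
with $\mathsf h=\mathsf k$ and the projectors $P_{k-j}$. Since $2^{j-k}\|M_{k,j}\|_2^2\le4\|P_{k-j}\Lambda(Q_k)P_{k-j}\|_2^2$, the sum in (iii) is $\lesssim1/n$.

For (iv) with $\nc=0$, use $\tr_X(yP_ay^\dagger)\le\sigma_n$ to bound the sum by $1$. For $\nc=1$, we use the monotonicity form of Lieb's concavity theorem \cite{Petz}: for every $O$ on $S$,
\[
\tr\tau^{1/2}O^\dagger\tau^{1/2}O\le\tr\sigma^{1/2}O^\dagger\sigma^{1/2}O .
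\]
By duality, $V\mapsto\sigma^{-1/4}\tr_X(\tau^{1/4}V\tau^{1/4})\sigma^{-1/4}$ is a contraction for the $2$-norm. Together with \eqref{charf}, this shows that $\Lambda(V)=\sigma_n^{-1/4}\tr_X(yVy^\dagger)\sigma_n^{-1/4}$ satisfies the hypothesis of Lemma \ref{lfourier} with $\mathsf h=\mathsf a$, uniformly in $w$. The sum in (iv) is at most $\sum_a\|P_a\Lambda(P_a)P_a\|_2^2\lesssim1/n$.
\end{proof}

\section{Lemmata on random matrices}

The constants in this appendix are universal.

\begin{lemma}\label{lhaar}
For Haar-random $U$ and $d=|A|\ge2$,
\[
\Delta(\omega\otimes\rho)\gtrsim\cG\big((\omega-\pi^{A'}\otimes\omega^E)\otimes(\rho-\pi^A\otimes\rho^R)\big).
\]
Moreover, for every $W$, every invertible state $\theta$ on $S$ and $\alpha\in[1,2]$,
\begin{equation}\label{ginterp}
\cG(W)\le\|\theta^{-s/2}W\theta^{-s/2}\|_\alpha .
\end{equation}
\end{lemma}

\begin{proof}
The map $W\mapsto\bra gW\ket{g'}$ is a contraction from the Schatten $\alpha$-class to the corresponding $L_\alpha$ space of random matrices. For $\alpha=1$ this is checked on rank-one operators, for $\alpha=2$ the map is an isometry, and interpolation covers the rest. H\"older's inequality then gives \eqref{ginterp}, as in Ref.~\cite{CDG}.

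For the first claim, let $m_1=\lfloor d/2\rfloor$ and $m_2=d-m_1$. Let $(\Pi_1,\Pi_2)$ and $(\Pi_1',\Pi_2')$ be pairs of complementary projectors of ranks $m_1,m_2$, and put $U_i=\Pi_i'U\Pi_i$. The law of $U$ is unchanged if we replace it by $(z'\Pi_1'+\Pi_2')U(z\Pi_1+\Pi_2)$ with $|z|=|z'|=1$. Extracting the Fourier coefficient of $zz'$ gives
\[
\Delta(\omega\otimes\rho)\ge\Exp\|\cT(U_1\rho U_2^\dagger)\|_1 .
\]

For square blocks $V_1,V_2$, let $f(V_1,V_2)$ be the mean of $\|\cT(V_1\rho V_2^\dagger)\|_1$ after each block is multiplied on both sides by independent Haar unitaries. This is a unitarily invariant seminorm in each argument. Therefore
\[
\frac{\|V_1\|_1\|V_2\|_1}{m_1m_2}f(1,1)\le f(V_1,V_2)\le\|V_1\|_\infty\|V_2\|_\infty f(1,1).
\]
The law of $(U_1,U_2)$ is invariant under these multiplications. We have $\|U_i\|_1\ge\|U_i\|_2^2$ and $\Exp\|U_i\|_2^2=m_i^2/d$. By unitarity, $\|U_2\|_2^2-\|U_1\|_2^2=m_2-m_1$, so these two variables have non-negative covariance. Hence
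\[
\Delta(\omega\otimes\rho)\ge\frac{m_1m_2}{d^2}f(1,1)\gtrsim f(1,1).
\]

Let $G,G'$ be independent $d\times d$ standard complex Gaussian matrices. Their expected operator norm is $O(\sqrt d)$. So the upper bound on $f$ gives
\[
d^{-1}\,\Exp\|\cT(\Pi_1'G\Pi_1\,\rho\,\Pi_2G'^\dagger\Pi_2')\|_1\lesssim f(1,1)\lesssim\Delta(\omega\otimes\rho).
\]
Now rotate the two pairs of projectors by independent Haar unitaries and move this average inside the norm. The averaged map $\xi\mapsto\Pi_1\xi\Pi_2$ is unitarily covariant, annihilates the identity, and has trace $m_1m_2$. It therefore equals
\[
\xi\mapsto\frac{m_1m_2}{d^2-1}\,(\xi-\pi\tr\xi),
\]
and the coefficient is at least $1/4$. The claim follows from \eqref{choi}, since $\sqrt d\,G^\dagger\ket\Phi$ is a standard Gaussian vector.
\end{proof}

For an operator $V$ in a von Neumann algebra with a finite trace, define
\[
\dd_L(V)=\|(|V|-L)_+\|_2=\min\{\|V-V'\|_2:\|V'\|_\infty\le L\}.
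\]
We need the non-commutative Khintchine inequality \cite{LPP}. For elements $w_x$ of such an algebra and independent standard complex Gaussians $g_x$, it states that
\begin{equation}\label{nck}
\Exp\Big\|\sum_xg_xw_x\Big\|_1\gtrsim\inf_{w_x=u_x+v_x}\Big\{\Big\|\Big(\sum_xu_xu_x^\dagger\Big)^{1/2}\Big\|_1+\Big\|\Big(\sum_xv_x^\dagger v_x\Big)^{1/2}\Big\|_1\Big\}.
\end{equation}

\begin{lemma}\label{ltest}
For operators $W,Z$ on $XS$ and $L>0$,
\[
|\tr Z^\dagger W|\lesssim L\,\cG(W)+\|W\|_2\sum_V\dd_L(V),
\]
where $V$ runs over $Z$, $Z^\Gamma$, $(\tr_XZZ^\dagger)^{1/2}$ and $(\tr_XZ^\dagger Z)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\ell_x$ be the creation operators on the full Fock space over $X$, so that $\ell_x^\dagger\ell_{x'}=\delta_{xx'}$. The operators $c_x=\ell_x+\ell_x^\dagger$ are orthonormal for the vacuum state, which is a faithful trace on the algebra they generate \cite{VDN}. Put
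\[
\cF(W)=\sum_{x,x'}c_x\otimes c_{x'}\otimes\bra xW\ket{x'} .
\]
The map $\cF$ preserves the Hilbert--Schmidt inner product.

By orthonormality and operator concavity of the square root, $\|\sum_xc_x\otimes w_x\|_1$ is at most the infimum in \eqref{nck}. Using this once for each index, as in Ref.~\cite{HP}, gives $\|\cF(W)\|_1\lesssim\cG(W)$.

Next let $T=\sum_xc_x\otimes w_x$. Let $\mathsf r$ be the row and $\mathsf c$ the column with entries $w_x$. Following Ref.~\cite{DR}, put $e=\{\mathsf r\mathsf r^\dagger\le4L^2\}$ and $e'=\{\mathsf c^\dagger\mathsf c\le4L^2\}$. The creation and annihilation parts of $eTe'$ each have norm at most $2L$, so $\|eTe'\|_\infty\le4L$. Also, since $x\le2(x-L)$ for $x>2L$,
\[
\|T-eTe'\|_2\le\|(1-e)\mathsf r\|_2+\|\mathsf c(1-e')\|_2\le2\dd_L(\mathsf r)+2\dd_L(\mathsf c).
\]
Thus $\dd_{4L}(T)\le2\dd_L(\mathsf r)+2\dd_L(\mathsf c)$.

Apply this to the first index of $\cF(Z)$, and then to the second index of the resulting row and column. The four matrices that arise have the same non-zero singular values as the four operators $V$. So
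\[
\dd_{16L}(\cF(Z))\le4\sum_V\dd_L(V).
\]
Finally,
\[
|\tr Z^\dagger W|=|\langle\cF(Z),\cF(W)\rangle|\le16L\,\|\cF(W)\|_1+\dd_{16L}(\cF(Z))\,\|W\|_2.\qedhere
\]
\end{proof}

\end{document}
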